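\documentclass[conference]{IEEEtran}

\title{A Short Proof for the Smooth R\'enyi Entropy Rate of Ergodic Quantum Spin Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ball}{\mathcal{B}^\epsilon}
\newcommand{\n}[1]{#1^{(n)}}
\newcommand{\Se}{S_\alpha^\epsilon}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Schoenmakers, Tjoelker, Tuyls and
Verbitskiy that smooth R\'enyi entropy and von Neumann entropy have the same
rate for a stationary, ergodic quantum source with finite-dimensional sites.
The proof uses only the definition of ergodicity and textbook inequalities.
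It assumes no asymptotic equipartition property, classical or quantum, and no
ergodic theorem. It applies to every order $\alpha\neq1$, every fixed
$\epsilon\in(0,1)$, and both notions of $\epsilon$-closeness in the original
paper. Sites of countably infinite dimension are covered as well, provided
that a single site has finite entropy.
\end{abstract}

\section{Introduction}
Smooth R\'enyi entropy is due to Renner and Wolf \cite{RW04,RW05} in the
classical setting and to Renner and K\"onig \cite{RK05} in the quantum
setting. Its orders below one govern data compression, and its orders above
one govern randomness extraction. For an i.i.d.\ source all orders lead to the
same rate, the Shannon or von Neumann entropy. Schoenmakers, Tjoelker, Tuyls
and Verbitskiy \cite{STTV07} established the corresponding theorem for
stationary, ergodic sources.

Their proof bounds the smooth min- and max-entropy by means of typical sets,
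reaches the other orders through inequalities from \cite{RW05}, and then
transfers the result to density matrices. Most of the difficulty lies in a
result that they quote, the quantum asymptotic equipartition property (AEP)
for ergodic sources \cite{BKSS04,BS03}. The same holds for the route through
the work of Datta and Renner \cite{DR08}, which identifies the smooth min- and
max-entropy rates with spectral rates that remain to be evaluated.

The quantum AEP was proved by Bjelakovi\'c, Kr\"uger, Siegmund-Schultze and
Szko{\l}a \cite{BKSS04}. They decompose the source into components that are
ergodic for a power of the shift, and apply the classical Shannon--McMillan
theorem to commutative restrictions of these components. The simplest earlier
proof known to us is by Ogata \cite{Oga13}. It combines the variational
principle for the pressure, its convex dual, a law of large numbers for
ergodic states, and Ky Fan's maximum principle.

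In this paper we replace the entire chain, including the AEP, by two
observations. First, any part of an ergodic source that carries a fixed
positive weight has the same von Neumann entropy rate as the source. Second,
if the spectrum of a state is cut into a head of large eigenvalues and a tail
of small ones, then the max-entropy of the head is at most the min-entropy of
the tail, up to a constant. Both are thereby squeezed between two von Neumann
entropies, whose rates are given by the first observation. The theorem follows
for all orders, and the AEP comes out as a by-product.

Our contribution is this proof, and its ingredients have precedents.
Conditioning on an event of non-vanishing probability and then estimating
ordinary entropies is the change-of-measure method for strong converses of Gu
and Effros \cite{GE09} and Tyagi and Watanabe \cite{TW18}. The averaging over
windows in Lemma~\ref{lemma:part} is the device from Misiurewicz's proof of
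the variational principle \cite{Mis76}, and the lemma may be viewed as a
finite-block form of the upper semicontinuity and affinity of the entropy
rate. That an upper bound forces the matching lower bound is also exploited in
\cite{BKSS04,Oga13}. For a related treatment of the classical AEP, in terms of
measures on sets of words that approximate the source, see \cite{LPRS97}.
Like \cite{STTV07}, we treat unconditional entropies only.

\section{Preliminaries}\label{sec:prelim}
A \emph{state} is a positive operator of trace one. Each site of a source is
described by a Hilbert space $\HH$ of dimension $d$. As in \cite{BS03}, we take
$d<\infty$, until Section~\ref{sec:infinite}. Logarithms are natural.

\begin{definition}[R\'enyi entropy]
For a positive operator $A\neq0$ and $\alpha\in(0,1)\cup(1,\infty)$, put
\[ S_\alpha(A)=\frac{1}{1-\alpha}\log\tr(A^\alpha). \]
Put also $S_0(A)=\log\rank A$ and $S_\infty(A)=-\log\|A\|$, where $\|A\|$ is
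the largest eigenvalue. For a state $\sigma$, put
$S_1(\sigma)=S(\sigma)=-\tr(\sigma\log\sigma)$.
\end{definition}
For a state $\sigma$, the function $\alpha\mapsto S_\alpha(\sigma)$ is
non-increasing on $[0,\infty]$, by Jensen's inequality. For $t>0$ and
$\alpha\neq1$,
\begin{equation}\label{eq:scale}
S_\alpha(t\sigma)=S_\alpha(\sigma)+\frac{\alpha}{1-\alpha}\log t,
\end{equation}
where the coefficient is read as $-1$ if $\alpha=\infty$.

We use three textbook properties of $S$ \cite[Section~11.3]{NC00}. It is
\emph{subadditive}: the entropy of a joint state is at most the sum of the
entropies of its marginals. It is \emph{concave}. Finally, for states
$\sigma,\sigma'$ and $0<c<1$,
\begin{equation}\label{eq:mix}
S(c\sigma+(1-c)\sigma')\leq cS(\sigma)+(1-c)S(\sigma')+\log2 .
\end{equation}

\begin{definition}[Smooth R\'enyi entropy, \cite{RK05,STTV07}]\label{def:smooth}
For a state $\rho$ and $0<\epsilon<1$, let
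\[ \ball(\rho)=\{A:\ 0\leq A\leq\rho,\ \tr A\geq1-\epsilon\} \]
and
\[
\Se(\rho)=\begin{cases}
\inf_{A\in\ball(\rho)}S_\alpha(A), & 0\leq\alpha<1,\\
\sup_{A\in\ball(\rho)}S_\alpha(A), & 1<\alpha\leq\infty.
\end{cases}
\]
\end{definition}
The variant based on trace distance is the subject of Section~\ref{sec:close}.

\begin{definition}[Stationary source, entropy rate]
A stationary source $\rho$ is a sequence of states $\n\rho$ on
$\HH^{\otimes n}$, $n\geq1$, such that tracing out the first site of
$\rho^{(n+1)}$ gives $\n\rho$, and so does tracing out the last site. Its
entropy rate is
\[ s(\rho)=\lim_{n\to\infty}\frac1n S(\n\rho). \]
\end{definition}
The limit exists by subadditivity.

\begin{definition}[Ergodic source, \cite{BKSS04}]
A stationary source is ergodic if it is an extreme point of the convex set of
stationary sources.
\end{definition}
Ergodicity of $\rho$ will enter only in the following form: for any
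stationary source $\tau$ and $0<c<1$,
\begin{equation}\label{eq:ergodic}
c\,\tau^{(k)}\leq\rho^{(k)}\ \text{for all }k
\quad\Longrightarrow\quad \tau=\rho .
\end{equation}
This holds because $\rho$ is then a proper mixture of the stationary sources
$\tau$ and $(\rho-c\tau)/(1-c)$.

In \cite{BS03}, ergodicity is defined by the equivalent mean-square condition
$\rho(\bar a_m^2)\to\rho(a)^2$. Here $a$ is a bounded Hermitian observable,
$\rho(a)$ is its expectation, and $\bar a_m$ is the average of its first $m$
translates. We do not need the equivalence, since this condition also gives
(\ref{eq:ergodic}) directly. If $a$ acts on finitely many sites and
$\rho(a)=0$, then
\[
c\,\tau(a)^2=c\,\tau(\bar a_m)^2\leq c\,\tau(\bar a_m^2)
\leq\rho(\bar a_m^2)\to0,
\]
so $\tau(a)=0$ for all such $a$, which means that $\tau=\rho$.

\section{Main Result}
The proof makes no reduction to classical sources. We therefore begin with the
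quantum case and read off the classical case afterwards.

\subsection{Quantum Case}\label{sec:quantum}
Our first lemma says that a part of fixed weight inherits the entropy rate of
the source.

\begin{lemma}\label{lemma:part}
Let $\rho$ be a stationary, ergodic source and let $0<c<1$. If $\sigma_n$ are
states with $c\,\sigma_n\leq\n\rho$ for all $n$, then
\[ \lim_{n\to\infty}\frac1n S(\sigma_n)=s(\rho). \]
\end{lemma}
\begin{IEEEproof}
For $k\leq n$, there are $n-k+1$ windows of $k$ consecutive sites. Let
$\sigma_{n,k}$ be the average of the marginals of $\sigma_n$ on these windows,
regarded as states on $\HH^{\otimes k}$. Partial traces preserve order, so
$c\,\sigma_{n,k}\leq\rho^{(k)}$. We claim that, for each $k$,
\begin{equation}\label{eq:local}
\sigma_{n,k}\to\rho^{(k)}\qquad(n\to\infty).
\end{equation}
By compactness and a diagonal argument, every subsequence has a further
subsequence along which $\sigma_{n,k}$ tends to a state $\tau^{(k)}$ for every
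$k$. Tracing out either end site of $\sigma_{n,k+1}$ gives the average over
all but one of the $n-k+1$ windows that define $\sigma_{n,k}$. One window is
negligible in the limit, so $\tau$ is a stationary source. Now
(\ref{eq:ergodic}) gives $\tau=\rho$, which proves the claim.

Next, fix $k$ and let $n\geq2k$. Sort the windows into $k$ classes according
to their starting point modulo $k$. The windows in one class are disjoint and
miss fewer than $2k$ sites. By subadditivity, $S(\sigma_n)$ is at most the sum
of their entropies plus $2k\log d$. Averaging over the classes and using
concavity, we get
\begin{equation}\label{eq:blocks}
S(\sigma_n)\leq\frac{n-k+1}{k}\,S(\sigma_{n,k})+2k\log d .
\end{equation}
By (\ref{eq:local}) and continuity,
$\limsup_n S(\sigma_n)/n\leq S(\rho^{(k)})/k$. Letting $k\to\infty$ yields
$\limsup_n S(\sigma_n)/n\leq s(\rho)$.

This upper bound also applies to the states
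$\sigma_n'=(\n\rho-c\,\sigma_n)/(1-c)$, with $1-c$ in place of $c$. Hence
(\ref{eq:mix}) gives
\[
s(\rho)\leq c\,\liminf_{n\to\infty}\frac1nS(\sigma_n)+(1-c)\,s(\rho),
\]
which is the matching lower bound.
\end{IEEEproof}

Our second lemma cuts a single state into a head $\eta$ and a tail $\theta$.

\begin{lemma}\label{lemma:cut}
Let $\rho$ be a state and let $0<t<1$. There are states $\eta,\theta$ with
$\rho=t\eta+(1-t)\theta$ and
\[ S_0(\eta)\leq S_\infty(\theta)-\log(1-t). \]
\end{lemma}
\begin{IEEEproof}
Diagonalize $\rho$, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, and
let $r$ be the least index with $\lambda_1+\dots+\lambda_r\geq t$. Let $t\eta$
consist of the diagonal entries $\lambda_1,\dots,\lambda_{r-1}$ and as much of
$\lambda_r$ as is needed to reach trace $t$. Let $(1-t)\theta$ be the
remainder. Then $\rank\eta=r$ and $\|(1-t)\theta\|\leq\lambda_r\leq1/r$.
\end{IEEEproof}

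The two lemmas combine to give the theorem.

\begin{theorem}\label{thm:quantum}
Let $\rho$ be a stationary, ergodic quantum source with finite-dimensional
sites. For all $\alpha\in[0,1)\cup(1,\infty]$ and $0<\epsilon<1$,
\[ \lim_{n\to\infty}\frac1n\Se(\n\rho)=s(\rho). \]
\end{theorem}
\begin{IEEEproof}
Write $s=s(\rho)$. Fix $t\in(0,1)$, and let $\eta_n,\theta_n$ be the head and
tail of $\n\rho$ from Lemma~\ref{lemma:cut}. Then
\begin{equation}\label{eq:squeeze}
\begin{split}
S(\eta_n)\leq S_0(\eta_n)&\leq S_\infty(\theta_n)-\log(1-t)\\
&\leq S(\theta_n)-\log(1-t).
\end{split}
\end{equation}
By Lemma~\ref{lemma:part}, both ends are $ns+o(n)$. Hence so are
$S_0(\eta_n)$ and $S_\infty(\theta_n)$.

Choose $A_n\in\ball(\n\rho)$ with $S_\alpha(A_n)$ within $1$ of $\Se(\n\rho)$,
and put $\sigma_n=A_n/\tr A_n$. By (\ref{eq:scale}),
$\Se(\n\rho)=S_\alpha(\sigma_n)+O(1)$. Since
$(1-\epsilon)\sigma_n\leq\n\rho$, Lemma~\ref{lemma:part} gives
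$S(\sigma_n)=ns+o(n)$.

If $\alpha<1$, take $t=1-\epsilon$, so that
$(1-\epsilon)\eta_n\in\ball(\n\rho)$. Monotonicity in $\alpha$ and
(\ref{eq:scale}) give
\begin{equation}\label{eq:below}
S(\sigma_n)-O(1)\leq\Se(\n\rho)\leq S_0(\eta_n)+O(1).
\end{equation}
If $\alpha>1$, take $t=\epsilon$, so that
$(1-\epsilon)\theta_n\in\ball(\n\rho)$. The same two facts give
\begin{equation}\label{eq:above}
S_\infty(\theta_n)-O(1)\leq\Se(\n\rho)\leq S(\sigma_n)+O(1).
\end{equation}
In each case both bounds are $ns+o(n)$.
\end{IEEEproof}

The main theorem of \cite{STTV07} follows on letting $\epsilon\to0$. That
theorem nominally includes $\alpha=1$, an order which the definition of smooth
entropy leaves out, there as here. With the convention $S_1^\epsilon=S$, this
case is the definition of $s(\rho)$. If one instead minimizes or maximizes
$S(A/\tr A)$ over $\ball$, it follows at once from Lemma~\ref{lemma:part}.

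Note that we have also proved the quantum AEP. For the eigenvalue $\lambda_r$
at the cut, $-\log\lambda_r$ lies between the two middle terms of
(\ref{eq:squeeze}), so $\lambda_r=e^{-ns+o(n)}$ for every fixed $t$. For
$t<1/2$, the eigenvalues from the cut at $t$ through the cut at $1-t$ are thus
all of this size, and their sum is at least $1-2t$.

\subsection{Classical Case}
For a stationary measure $\PP$ on sequences, let $\PP^n$ be the distribution
of the first $n$ letters and $h(\PP)$ the Shannon entropy rate. The classical
smooth entropy $H_\alpha^\epsilon$ is obtained by restricting
Definition~\ref{def:smooth} to diagonal matrices.

\begin{theorem}\label{thm:classical}
Let $\PP$ be a stationary, ergodic source over a finite alphabet. For all
$\alpha\in[0,1)\cup(1,\infty]$ and $0<\epsilon<1$,
\[ \lim_{n\to\infty}\frac1nH_\alpha^\epsilon(\PP^n)=h(\PP). \]
\end{theorem}
\begin{IEEEproof}
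An ergodic measure is extreme among stationary measures, so (\ref{eq:ergodic})
holds for diagonal $\tau$. Every construction in Section~\ref{sec:quantum}
takes diagonal matrices to diagonal matrices, and the proof applies unchanged.
\end{IEEEproof}

\subsection{Infinite-Dimensional Case}\label{sec:infinite}
The proof in \cite{STTV07} is finite-dimensional, but the definitions there
allow countably infinite dimension. Our argument extends to that setting under
a finiteness condition.

\begin{theorem}\label{thm:infinite}
Theorems~\ref{thm:quantum} and~\ref{thm:classical} hold for separable $\HH$
and for countable alphabets, respectively, provided that a single site has
finite entropy.
\end{theorem}
\begin{IEEEproof}
The entropy inequalities of Section~\ref{sec:prelim} remain valid
\cite{Weh78}. In particular, $S(\rho^{(k)})<\infty$ for all $k$. Write
$\rho^{(k)}=\sum_i\lambda_i|v_i\rangle\langle v_i|$ with orthonormal $v_i$ and
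$\lambda_i>0$, and let $K$ be the set of states $\tau$ with
$c\tau\leq\rho^{(k)}$. If $P_m$ projects onto the span of $v_1,\dots,v_m$,
then the Cauchy--Schwarz inequality gives, for $\tau\in K$,
\[
\tr|\tau-P_m\tau P_m|\leq2\sqrt{\tr(\tau(1-P_m))}
\leq2\Bigl(\sum_{i>m}\frac{\lambda_i}{c}\Bigr)^{1/2}.
\]
So the closed set $K$ is totally bounded, hence compact, in trace norm, and
(\ref{eq:local}) follows as before.

For $\tau\in K$, Klein's inequality $S(\tau)\leq-\tr(\tau\log\rho^{(k)})$ gives
\begin{equation}\label{eq:klein}
S(\tau)\leq\sum_i\langle v_i|\tau|v_i\rangle\log\frac1{\lambda_i}
\leq\frac{S(\rho^{(k)})}{c}.
\end{equation}
Taking $k=1$, we may replace $\log d$ by $S(\rho^{(1)})/c$ in
(\ref{eq:blocks}). The $i$-th term of the sum is at most
$c^{-1}\lambda_i\log(1/\lambda_i)$, so (\ref{eq:local}) and dominated
convergence give $\limsup_nS(\sigma_{n,k})\leq S(\rho^{(k)})$. This replaces
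continuity in Lemma~\ref{lemma:part}. Finally, $\Se(\n\rho)$ is finite: for
$\alpha<1$ because the head has finite rank, and for $\alpha>1$ by
(\ref{eq:klein}) with $k=n$ and $c=1-\epsilon$. The dimension was not used
elsewhere.
\end{IEEEproof}

For quantum sources the condition cannot simply be dropped. Let each site
consist of two halves. Join the right half of each site to the left half of
the next in a pure state whose two marginals equal a state $\pi$ with
$S(\pi)=\infty$. Distant observables are uncorrelated, so the source satisfies
the mean-square condition and is ergodic. Every $\n\rho$ has the same nonzero
spectrum as $\pi\otimes\pi$. Thus $s(\rho)=\infty$, while
$S_0^\epsilon(\n\rho)$ is finite and independent of $n$.

\section{Notions of $\epsilon$-Closeness}\label{sec:close}
The other notion of closeness considered in \cite{STTV07} replaces
$\ball(\rho)$ by the set of states $\sigma$ with
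$\delta(\rho,\sigma)=\frac12\tr|\rho-\sigma|\leq\epsilon$. We denote the
resulting smooth entropy by $\tilde S_\alpha^\epsilon$.

To compare the two notions we use Weyl's monotonicity principle: if
$0\leq A\leq B$ are compact operators, then the $i$-th largest eigenvalue of
$A$ is at most that of $B$. The eigenvalue estimate below is the one from the
usual proof of Fannes' inequality \cite{NC00}, and the comparison itself is
stated for the classical case in \cite{STTV07}.

\begin{lemma}\label{lemma:close}
For any state $\rho$ and $0<\epsilon<1$, we have
$\tilde S_\alpha^\epsilon(\rho)\geq\Se(\rho)$ if $\alpha<1$, and
$\tilde S_\alpha^\epsilon(\rho)\leq\Se(\rho)$ if $\alpha>1$.
\end{lemma}
\begin{IEEEproof}
Let $\delta(\rho,\sigma)\leq\epsilon$, and let $\lambda_i$ and $\mu_i$ be the
eigenvalues of $\rho$ and $\sigma$ in decreasing order. Let $N$ be the positive
part of $\sigma-\rho$. Then $\rho+N$ dominates both states and has trace at
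most $1+\epsilon$. Weyl's principle gives
$\sum_i\max(\lambda_i,\mu_i)\leq1+\epsilon$, that is,
$\sum_i\min(\lambda_i,\mu_i)\geq1-\epsilon$.

Lowering each eigenvalue $\lambda_i$ of $\rho$ to $\min(\lambda_i,\mu_i)$
therefore produces an operator $A\in\ball(\rho)$. Its eigenvalues are at most
those of $\sigma$, so $S_\alpha(\sigma)\geq S_\alpha(A)$ for $\alpha<1$ and
$S_\alpha(\sigma)\leq S_\alpha(A)$ for $\alpha>1$.
\end{IEEEproof}

\begin{theorem}
Theorems~\ref{thm:quantum}, \ref{thm:classical} and~\ref{thm:infinite} hold,
under the same hypotheses, for smoothing in trace distance.
\end{theorem}
\begin{IEEEproof}
The state $\eta_n$ in (\ref{eq:below}) and the state $\theta_n$ in
(\ref{eq:above}) each have weight $1-\epsilon$ in a convex decomposition of
$\n\rho$. They are therefore within trace distance $\epsilon$ of $\n\rho$, and
the bounds involving them hold for $\tilde S_\alpha^\epsilon$ as well. The
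bounds involving $\sigma_n$ carry over by Lemma~\ref{lemma:close}. For a
classical source, all matrices can again be taken diagonal.
\end{IEEEproof}

\end{document}
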